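# Universality of the Best-Conditioned Almost Square Submatrix of a Sub-Gaussian Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an $M\times N$ matrix with i.i.d. real sub-Gaussian entries of mean zero and variance one, with $M/N\to\gamma\in(1,\infty)$. We count, to exponential order, the submatrices of $N+O(\sqrt N)$ rows whose smallest singular value exceeds a given constant. For a single typical $A$, and for every such entry law, the count is governed by the Coulomb gas rate function that Katzav and Pérez Castillo found for almost square Wishart matrices. This determines the best submatrix. For instance, the best $N\times N$ submatrix of a $2N\times N$ random sign matrix has smallest singular value converging in probability to $2\sqrt{\ln 2}$. We also show that the column space of $A$ satisfies the Goreinov–Tyrtyshnikov–Zamarashkin bound with probability tending to one.

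---

Random covariance matrices entered statistics with Wishart in 1928 [1]. Their smallest eigenvalue measures how safely a linear system can be inverted, and its typical size is now well understood. Its large deviations concern events too rare to be seen in one sample. A tall matrix, however, contains exponentially many submatrices, and choosing among them explores precisely these tails.

In numerical linear algebra, this choice underlies rank-revealing factorisations. Every real $M\times N$ matrix with orthonormal columns has an $N\times N$ submatrix whose inverse has norm at most $\sqrt{N(M-N+1)}$ [2]. Goreinov, Tyrtyshnikov and Zamarashkin (GTZ) conjectured that $\sqrt M$ suffices [3]. This is known for two columns and remains open in general [4].

In functional analysis, the same question is called restricted invertibility [5]. For a square submatrix of a random sign matrix with $M$ proportional to $N$, these general theorems guarantee a smallest singular value of order $N^{-1/2}$, which a submatrix picked blindly also achieves.

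In statistical physics, one would regard the subsets of rows as the states of a disordered system and ask whether they behave like the independent levels of Derrida's random energy model [6]. Our aim is to prove that they do, without assuming any invariance, symmetry or density for the entries.

Let $\xi$ be a real random variable with $E\xi=0$, $E\xi^2=1$ and $Ee^{c\xi^2}<\infty$ for some $c>0$. Let $A$ be an $M\times N$ matrix of independent copies of $\xi$, and let $A_S$ consist of the rows in a set $S$ of size $m$. For a $p\times q$ matrix $X$, let $\sigma(X)$ be the smallest of its $\min(p,q)$ singular values. Throughout, $N\to\infty$ with
$$M/N\to\gamma\in(1,\infty),\qquad a=|m-N|,\qquad a/\sqrt N\to\alpha\in[0,\infty).\tag{1}$$
There are $e^{N\Sigma+o(N)}$ sets $S$, where $\Sigma=\gamma\ln\gamma-(\gamma-1)\ln(\gamma-1)$.

For one square Gaussian matrix, the limit law of $\sqrt N\sigma$ is due to Edelman [7], and Tao and Vu proved it universal [8]. Katzav and Pérez Castillo [9] studied large fluctuations by the Coulomb gas method (see also [10]). For real almost square Gaussian matrices they predict, for large $a$,
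$$P(\sigma^2\ge t)\approx e^{-a^2\Psi_+(4Nt/a^2)},\qquad \Psi_+(x)=\tfrac18\left(x-4\sqrt x+3+\ln x\right),\quad x\ge1 .$$
In the regime (1) the exponent is asymptotic to $N\mathcal I(t)$, with
$$\mathcal I(t)=\frac12\int_0^t\Big(1-\frac{\alpha}{2\sqrt s}\Big)_+^2\,ds .\tag{2}$$
Indeed, $\mathcal I(t)=\alpha^2\Psi_+(4t/\alpha^2)$ for $t\ge\alpha^2/4>0$, and $\mathcal I(t)=t/2$ for $\alpha=0$. The cost of the deviation therefore competes with the number of subsets.

For square sub-Gaussian matrices, a Gaussian-type upper tail with an unspecified constant is proved in [11]. It bounds the best square submatrix from above but does not produce a good one. The *worst* square submatrix, which depends on the opposite tail, has been studied for Gaussian and bounded-density entries in [12].

**Theorem 1.** *Assume (1), fix $t>0$, and let $\mathcal N(t)$ be the number of sets $S$ of size $m$ with $\sigma(A_S)^2\ge t$. If $\mathcal I(t)>\Sigma$, then $P(\mathcal N(t)=0)\to1$. If $\mathcal I(t)<\Sigma$, then*
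$$N^{-1}\ln\mathcal N(t)\to\Sigma-\mathcal I(t)\quad\text{in probability.}$$
*Consequently $\max_{|S|=m}\sigma(A_S)^2$ converges in probability to the unique solution $t_*$ of $\mathcal I(t_*)=\Sigma$. For square submatrices, $t_*=2\Sigma$.*

**Corollary 2.** *Let $M/N\to\gamma\in(1,\infty)$, and let the columns of $Q$ be an orthonormal basis of the column space of $A$. For each $\varepsilon>0$, with probability tending to one, some $S$ of size $N$ has $\sigma(Q_S)^2\ge(2\Sigma-\varepsilon)/(M-N)$. In particular, $\|Q_S^{-1}\|\le\sqrt{M/5}$ for some $S$.*

The difficulty is existence. A comparison with Gaussian matrices at exponential accuracy cannot see a single stray singular value, yet one is enough to spoil $\sigma$. We first find exponentially many submatrices that are good apart from a small defect. We then remove the defect in finitely many rounds, each of which reveals a few more entries and discards a subexponential factor of the candidates.

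Reducing to a small block goes back to [8]. We also borrow the Lindeberg method for smoothed extrema [13], the boosting of a weak second moment by concentration [14], and the idea of successive corrections on fresh coordinates [15].

Constants $C,c>0$ may depend on all fixed parameters, and $N$ is large. "With high probability" (w.h.p.) means with probability tending to one. An event is *negligible* if its probability is $O(e^{-CN})$ for every $C$. We often use that if many events each have probability $1-o(1)$, uniformly, then w.h.p. at least half of them occur.

We write $X^*$ for the transpose, $X^+$ for the pseudo-inverse and $s_1\ge s_2\ge\cdots$ for the singular values. Besides the operator norm $\|X\|$ and the Frobenius norm $\|X\|_F$, we use $\|X\|_{(r)}^2=s_1^2+\dots+s_r^2$. The projection onto a subspace $F$ is $P_F$, and that onto a set $J$ of coordinates is $P_J$.

For a vector $x$ of independent copies of $\xi$, the Hanson–Wright inequality [16] states
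$$P(|x^*Rx-\operatorname{tr}R|>u)\le2\exp\big[-c\min(u^2/\|R\|_F^2,\ u/\|R\|)\big].\tag{3}$$
Let $Y$ be a $d\times N$ matrix of such entries and let $\Omega$ be fixed. Apply (3) to $\|V^*Y\Omega\|_F^2$, for $V$ in a $\frac12$-net of the $d\times r$ contractions with at most $5^{rd}$ points. This gives, with probability at least $1-e^{-u}$,
$$\|Y\Omega\|_{(r)}^2\le C\big(r\|\Omega\|_F^2+(rd+u)\|\Omega\|^2\big).\tag{4}$$
If two standard Gaussian vectors are jointly Gaussian with cross-covariance of norm at most $\theta$, Nelson's hypercontractivity [17] gives
$$P(Z\in\mathcal A,\ Z'\in\mathcal B)\le\big[P(Z\in\mathcal A)P(Z'\in\mathcal B)\big]^{1-\theta}.\tag{5}$$

We begin by proving the Coulomb gas prediction in the range we need.

**Lemma 3.** *Let $X$ be a $k\times(k+a)$ standard Gaussian matrix and put $p_{k,a}(\tau)=P(\sigma(X)^2\ge\tau)$. If $k/\sqrt N\to\infty$, $a/\sqrt N\to\alpha$ and $k\tau/N\to t>0$, then $p_{k,a}(\tau)=e^{-N\mathcal I(t)+o(N)}$. Conditionally on $\sigma(X)^2\ge\tau$, we have $E\|X^+\|_F^2\le Ck/\sqrt N$, and $\|X\|^2\le k\ln^2k$ w.h.p.*

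*Proof.* The ordered eigenvalues of $XX^*$ have density
$$c_{k,a}\prod_i\lambda_i^{b}e^{-\lambda_i/2}\prod_{i<j}|\lambda_i-\lambda_j|,\qquad c_{k,a}^{-1}=\frac{2^{k(k+a)/2}}{\pi^{k/2}}\prod_{l=1}^k\Gamma\big(\tfrac l2\big)\Gamma\big(\tfrac{l+a}2\big),\tag{6}$$
with $b=(a-1)/2$. In this proof $E$ denotes the conditional expectation. For Lipschitz $\phi$ with $\phi(\tau)=0$, integration by parts gives
$$E\Big[\sum_i\phi'(\lambda_i)+\sum_{i<j}\frac{\phi(\lambda_i)-\phi(\lambda_j)}{\lambda_i-\lambda_j}+\sum_i\Big(\frac b{\lambda_i}-\frac12\Big)\phi(\lambda_i)\Big]=0 .$$
Taking $\phi=(\lambda-x)_+$ shows that $g(x)=E\sum_i(\lambda_i-x)_+$ satisfies $g\le-4kg'\le4k^2$ for $x\ge\tau$. Hence $g(x)\le4k^2e^{-(x-\tau)/4k}$, which bounds $\|X\|$.

Now put $z=k\tau$ and $x_i=\lambda_i/\tau-1$. For $0<y\le1$ let $\Upsilon_y=\sum_iy/(x_i+y)$ and $u(y)=E\Upsilon_y$. The choice $\phi(\lambda_i)=x_i/(x_i+y)$ gives
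$$\frac1yE\Big[\Upsilon_y^2+\sum_i\frac{y^2}{(x_i+y)^2}\Big]+(a-1)E\sum_i\frac{x_i}{(x_i+1)(x_i+y)}=z\Big(1-\frac{u(y)}k\Big).\tag{7}$$
The second expectation lies in $[0,u(1)]$, and equals $(u(1)-u(y))/(1-y)$ for $y<1$. At $y=1$ we obtain $u(1)\le\sqrt z+1$, which bounds $E\|X^+\|_F^2=u(1)/\tau$. Shifting all the $\lambda_i$ by $\tau$ in (6) gives
$$-\frac{d}{dz}\ln p_{k,a}(z/k)=\frac12-\frac{(a-1)u(1)}{2z}.\tag{8}$$
If $\alpha=0$, we integrate (8) from $z=1$, where $p_{k,a}\ge p_{k,0}\ge c$ by [7], and the claim follows.

Let $\alpha>0$ and $t>\alpha^2/4$. Minus the logarithm of (6) has Hessian at least $\operatorname{diag}(b/\lambda_i^2)$ on a convex domain. The Brascamp–Lieb inequality [18] gives $\operatorname{Var}\Upsilon_y\le u(y)/(by^2)\le C/y^2$. So, uniformly for $y_0\le y<1$ with $y_0>0$ fixed, (7) becomes
$$\frac{1-y}{y}\Big(u(y)-\frac{ay}{2(1-y)}\Big)^2=(1-y)z+\frac{a^2y}{4(1-y)}-au(1)+o(N).\tag{9}$$
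The sum of the first two terms on the right has minimum $a\sqrt z-a^2/4$, attained at $y=1-a/(2\sqrt z)$. Thus $u(1)\le\sqrt z-a/4+o(\sqrt N)$, and in particular $z-au(1)\ge cN$.

For small $y_0$, (7) now gives $u(y_0)\ge c\sqrt{y_0N}$. The bracket in (9) is therefore positive at $y_0$, and it is negative near $y=1$. At a zero of the bracket, (9) gives the reverse bound on $u(1)$. Hence (8) converges to $\frac12(1-\alpha/(2\sqrt t))^2$.

By Prékopa's theorem $-\ln p_{k,a}$ is convex, so (8) tends to zero when $t\le\alpha^2/4$. Since (8) lies in $[0,\frac12]$, integration completes the proof. ∎

The next lemma is our only means of passing from $\xi$ to Gaussian entries. In it, $Y$ is an array of independent copies of $\xi$ and $G$ is a standard Gaussian array of the same shape.

**Lemma 4.** *Let $w\ge1$, and let $\zeta>0$ be smaller than a constant depending on $\xi$. Let $f(y)=\min_i\max_j(\langle v_{ij},y\rangle+c_{ij})$, with at most $e^w$ pairs $(i,j)$. Suppose that $|v_{ij}|\le1$, and that the entries of each $v_{ij}$ of modulus above $\zeta^{12}/\sqrt w$ form a vector of length at most $\zeta^2$. Then, for every $x$:*

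(a) $P(f(Y)\le x)\le e^{\zeta w}P(f(G)\le x+\zeta\sqrt w)+e^{-w/\zeta}$.

(b) *If $P(f(G)\le x)\ge e^{-\zeta w}$, then $P(f(Y)\ge x+5\sqrt{\zeta w})\le2e^{-\zeta w}$.*

*Proof.* Let $f_1$ be $f$ with the large entries of all $v_{ij}$ set to zero. By sub-Gaussian tails, for both $Y$ and $G$,$$P(|f-f_1|>\zeta\sqrt w/3)\le2e^{w-cw/\zeta^2}.$$
Put $s=9\sqrt w/\zeta^2$, $b=s/\zeta^2$ and $f_2=\max(f_1-x-\zeta\sqrt w/3,\,0)$. Replace each maximum in $f_2$ by $b^{-1}\ln\sum e^{b(\cdot)}$, and the minimum by its analogue with $-b$. The result $f_3$ satisfies $s|f_3-f_2|\le C\zeta^2w$.

Let $\Phi=e^{-sf_3}$. Let $\pi_{ij}(y)$ be the product of the outer and inner Gibbs weights, so that $\sum\pi_{ij}=1$. The chain rule and Hölder's inequality give, for each coordinate $k$,
$$|\partial_k^3\Phi|\le Csb^2\,\Phi\sum_{i,j}\pi_{ij}|v_{ij}(k)|^3,$$
with the truncated $v_{ij}$. Since $b|v_{ij}(k)|\le1$, moving $y_k$ by $u$ changes $\Phi\pi_{ij}$ by a factor at most $e^{C|u|}$.

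Form $Y^q$ by taking each entry independently from $Y$ with probability $q$, and from $G$ otherwise. Then $\frac d{dq}E\Phi(Y^q)$ is the sum over $k$ of the effects of replacing a Gaussian $k$th entry by $\xi$. Expand in that entry about zero. The terms up to second order cancel, and the last observation lets us restore the entry in the remainder at the cost of a constant. Thus
$$\Big|\frac d{dq}\ln E\Phi(Y^q)\Big|\le Csb^2\zeta^{12}/\sqrt w\le C\zeta^2w .$$
It follows that
$$P\big(f_1(Y)\le x+\tfrac13\zeta\sqrt w\big)\le Ee^{-sf_2(Y)}\le e^{C\zeta^2w}\Big[P\big(f_1(G)\le x+\tfrac23\zeta\sqrt w\big)+e^{-3w/\zeta}\Big],$$
which proves (a). The same proof applies to $-f$.

In (b), $f$ is 1-Lipschitz, so Gaussian concentration gives $P(f(G)\ge x+4\sqrt{\zeta w})\le e^{-2\zeta w}$. Now apply (a) to $-f$. ∎

Below, minima and maxima run over polynomially bounded sets of matrices, which we tacitly replace by $N^{-10}$-nets. This changes $f$ by less than $1/N$ unless the array has norm above $N^2$, an event of probability at most $e^{-N^3}$.

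We now reduce the problem to a few rows. Fix
$$\nu=10^{-5},\qquad\mu=10^{-8},\qquad K=\lceil N^{1/2+\mu}\rceil,\qquad\theta_1=N^{-0.01},\qquad\theta_2=N^{-14\mu},$$
and put $n=\min(m,N)-K$, $d=m-n$ and $D=N-n$. Then $\{d,D\}=\{K,K+a\}$. We split $S$ into a set $T$ of $n$ rows and a $d\times N$ matrix $Y$.

The eigenvalues of $H_T=A_T^*A_T$ are $D$ zeros together with the eigenvalues $\lambda_1,\dots,\lambda_n$ of $A_TA_T^*$. Let $U_T^0$ hold orthonormal eigenvectors for the $D$ zeros, let $U_T^1$ hold those with $\lambda_i\le N^{2\nu}$, and set $U_T=(U_T^0,U_T^1)$.

Suppose that a symmetric matrix $H$ has kernel spanned by $U^0_T$ and that its other eigenvalues exceed $t$. Let $\Omega=\sqrt t\,(H-t)^{-1/2}$ on the range of $H$ and $\Omega=0$ on its kernel. Set $X=YU_T^0$ and $B=Y\Omega$. Then $H+Y^*Y$ has at least $\min(m,N)$ eigenvalues $\ge t$ if and only if
$$XX^*-BB^*-t\ge0\ \text{ as a quadratic form on some $K$-dimensional subspace of }\mathbb R^d.\tag{10}$$
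To see this, compute the inertia of $\begin{pmatrix}H-t&Y^*\\Y&-1\end{pmatrix}$ from its two Schur complements. The number of negative eigenvalues of $H+Y^*Y-t$ equals $D$ minus the number of nonnegative eigenvalues of the form in (10).

**Lemma 5.** *Put $\eta_0=K^2/(N\ln N)$. Outside a negligible event, a given $T$ is* regular, *meaning that*
$$\sum_i\frac1{\lambda_i+\eta_0}=(1+o(1))\frac NK,\qquad\sum_i\frac\eta{\lambda_i+\eta}\le2\sqrt{N\eta}\quad\text{for }\eta=N^{2\nu},\ \theta_1^2N,\ \theta_2^2N.$$

*Proof.* Fix one of the four values of $\eta$. For a row $x_i$ of a row submatrix of $A_T$, put $R_i=\eta(\sum_{j\ne i}x_jx_j^*+\eta)^{-1}$, the sum running over that submatrix. Call the row bad if $|x_i^*R_ix_i-\operatorname{tr}R_i|>\operatorname{tr}R_i/\ln N$. Since $\|R_i\|\le1$ and $\operatorname{tr}R_i\ge K$, by (3) this has probability at most $2e^{-cK/\ln^2N}$ given the other rows.

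Remove bad rows one at a time, recomputing after each removal. For a prescribed sequence of rows, the later events do not involve the earlier rows. So $j=\lceil\sqrt N\rceil$ removals occur with probability at most $(2Ne^{-cK/\ln^2N})^j$, which is negligible.

Otherwise we reach a submatrix $A'$ with no bad row. Put $\kappa=\eta\operatorname{tr}(A'A'^*+\eta)^{-1}$. Interlacing gives $\operatorname{tr}R_i=\kappa+D+O(j)$, and the Schur complement formula gives
$$\kappa=\sum_i\frac{\eta}{\eta+x_i^*R_ix_i}=(1+o(1))\frac{N\eta}{\eta+\kappa+K}.$$
Thus $\kappa\le(1+o(1))\sqrt{N\eta}$, and $\kappa\sim K/\ln N$ when $\eta=\eta_0$. Restoring the removed rows changes $\kappa$ by at most $j$. ∎

For regular $T$, the matrix $U_T$ has at most $5N^{1/2+\nu}$ columns, and
$$\sum_{\lambda_i>N^{2\nu}}1/\lambda_i\le4N^{1/2-\nu}.\tag{11}$$
We next show that the range of $U_T$ is nearly orthogonal to any given subspace of moderate dimension.

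**Lemma 6.** *Fix $\delta_0>0$ and $\theta\in\{\theta_1,\theta_2\}$. Condition on all but $\ell\ge\delta_0N$ rows of $A_T$. For every fixed subspace $F$ with $\dim F\le\theta^{11}N$ and every $r\ge1$,*
$$P\big(T\text{ is regular and }s_r(P_FU_T)>C\sqrt\theta\big)\le e^{-c\theta^{10}rN}.$$

*Proof.* Write $H_T=H_0+\sum_{i\le\ell}x_ix_i^*$, $\eta=\theta^2N$ and $R=\eta(H_T+\eta)^{-1}$. Then $U_TU_T^*\preceq2R$, and regularity implies $\operatorname{tr}R\le3\theta N$. Let $R_i$ be $R$ with $x_i$ omitted, and $q_i=x_i^*R_ix_i$. We have
$$R=R_i-\frac{R_ix_ix_i^*R_i}{\eta+q_i},\qquad Rx_i=\frac{\eta R_ix_i}{\eta+q_i}.$$

Let $\Pi$ be a projection of rank $r$. Apply (3) to $x_i^*R_i\Pi R_ix_i$ and to $q_i$. As a function of $x_i$ alone, $\operatorname{tr}\Pi R$ then differs from its mean by at most $C(\sqrt{pr}+p)/(\theta^4N)$ in $L^p$, for every $p\ge1$. Its Doob martingale differences therefore have conditional moment generating functions at most $\exp(Cs^2r/\theta^8N^2)$ for $|s|\le c\theta^4N$. Taking $|s|=c\theta^9N$ gives
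$$P(|\operatorname{tr}\Pi R-E\operatorname{tr}\Pi R|\ge\theta r)\le2e^{-c\theta^{10}rN}.\tag{12}$$

If $\kappa=E\operatorname{tr}R$ exceeds $4\theta N$, then (12) with $\Pi=1$ proves the lemma. Suppose it does not. We have $\|ER_i-ER\|\le1/\eta$. Also $\|q_i-\kappa\|_{L^2}\le C\sqrt N$, by (3) and the Efron–Stein inequality, since one row changes $\operatorname{tr}R$ by at most one. Take expectations in $R(H_T+\eta)=\eta$ and test on unit vectors, using Hölder's inequality. This gives
$$\Big\|ER\,\Big(H_0+\eta+\frac{\ell\eta}{\eta+\kappa}\Big)-\eta\Big\|\le\frac{CN^{3/2}}\eta\le\eta .$$
Hence $\|ER\|\le2(\eta+\kappa)/\ell\le C\theta$.

Finally, apply (12) to a $\theta$-net of the rank $r$ projections inside $F$. The net has $e^{O(r\theta^{11}N\ln N)}$ elements, which (12) absorbs. ∎

A union bound over all coordinate subspaces of dimension at most $\theta^{11}N$ is absorbed in the same way.

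One application of Lemma 4 recurs. For a matrix $E$ with rows $E_1,\dots,E_d$, let $\|E\|_\circ=d^{-1/2}\sum_j|E_j|\le\|E\|_F$. Call a contraction $V$ with $N$ rows and at most $5N^{1/2+\nu}$ columns *flat* if $\|P_JV\|\le2N^{-0.004}$ whenever $|J|\le N^{0.6}$. We have
$$\operatorname{dist}_\circ(YV,\mathcal E)=\min_{Z\in\mathcal E}\ \max_{|\Theta_j|\le d^{-1/2}}\big(\langle Y,\Theta V^*\rangle-\langle Z,\Theta\rangle\big).$$
For flat $V$, Lemma 4 applies to this function with
$$\zeta=N^{-0.001},\qquad w=N^{1+2\nu},\qquad\text{and then}\qquad\sqrt{\zeta w}=o(h)\ \text{ for }\ h:=N^{1/2-40\nu}.\tag{13}$$
Indeed, each row of $\Theta V^*$ has at most $w/(d\zeta^{24})\le N^{0.6}$ large entries, and the nets have $\exp(O(N^{1+\nu+\mu}\ln N))$ points. The same parameters serve for a maximum of two such distances, or a minimum of $e^{CN}$ of them, each shifted by a constant.

We can now bound the number of good submatrices.

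**Proposition 7.** *For fixed $t>0$, $P(\sigma(A_S)^2\ge t)\le e^{-N\mathcal I(t)+o(N)}$.*

*Proof.* Condition on $A_T$. Outside a negligible event, $T$ is regular and $s_{r_0}(P_JU_T)\le CN^{-0.005}$ for all $|J|\le N^{0.8}$, where $r_0=\lceil N^{0.11}\rceil$. The second property is Lemma 6 with $\theta_1$.

Choose a maximal orthonormal family $u_i$ in the range of $U_T$ such that $|P_{J_i}u_i|>N^{-0.004}$ for some $|J_i|\le N^{0.6}$. If it had $r_1=\lceil N^{0.13}\rceil$ members, taking $J$ to be the union of their $J_i$ would give $r_1N^{-0.008}\le r_0+Cr_1N^{-0.01}$, which is false. Projecting away this family turns $U_T$ into a flat $V$ with $\operatorname{rank}(V-U_T)\le r_1$.

Let $\Lambda^2=\operatorname{diag}(t/(\lambda_i+\eta_0))$, indexed by the columns of $U_T^1$, and put $\varsigma=\sqrt{Nt/K}$. By Lemma 5 and (11), $\|\Lambda\|_F\sim\varsigma$. Also $\|\Lambda\|^2\le\varsigma^2\ln N/K$.

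Suppose $\sigma(A_S)^2\ge t$. Apply (10) after adding $\eta_0+t$ to each $\lambda_i$, which can only raise the eigenvalues of $H_T+Y^*Y$. We find that $(X,Z)=YU_T$ satisfies $|X^*v|\ge|\Lambda Z^*v|$ on a subspace of dimension $K$. So $YV$ lies in the set $\mathcal E$ of pairs satisfying this inequality on a subspace of dimension $K-r_1$. We may restrict $\mathcal E$ to norm at most $N^2$. By Lemma 4(a) and (13), it suffices to bound $P(\operatorname{dist}_\circ(GV,\mathcal E)\le h)$.

A matrix with $\|E\|_\circ\le h$ has nuclear norm at most $h\sqrt d$. It therefore has at most $N^{1/2-38\nu}$ singular values above $N^{1/4-\nu}=o(\varsigma)$. Put $j=\lfloor N^{1/2-\mu/2}\rfloor$. On our event, the independent Gaussian matrices $(X,Z)=GU_T$ satisfy
$$|X^*v|\ge|\Lambda Z^*v|-o(\varsigma)|v|$$
on a subspace of dimension $K-j$.

Let $F$ be spanned by the lowest $d-K+2j$ eigenvectors of $XX^*$. It meets that subspace in dimension at least $j$. So for fixed small $\varepsilon>0$, one of the following holds:

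(i) fewer than $2j$ of the $K$ singular values of $X$ are below $(1-2\varepsilon)\varsigma$;

(ii) the restriction of $\Lambda Z^*$ to $F$ has at least $j$ singular values below $(1-\varepsilon)\varsigma$.

The subspace $F$ is independent of $Z$, and $\|\Lambda\|^2\dim F=o(\varsigma^2)$. By (3) and a net, w.h.p. all singular values of the restriction exceed $(1-\varepsilon/2)\varsigma$. By Mirsky's inequality, the squared Frobenius distance from that event to (ii) is at least $cjK/\ln N\gg N$. Gaussian concentration makes (ii) negligible.

For (i), put $\tau=(1-2\varepsilon)^2\varsigma^2$ and suppose exactly $i<2j$ eigenvalues lie below $\tau$. In (6), bound each difference between a high and a low eigenvalue by the high one. The probability is then at most
$$2^i\tau^{i(a+i)/2}\frac{c_{K,a}}{c_{K-i,a+2i}}\,p_{K-i,a+2i}(\tau)\le N^{Ci(a+i)}p_{K-i,a+2i}(\tau).$$
The prefactor is $e^{o(N)}$. Apply Lemma 3, sum over $i$, and let $\varepsilon\to0$. ∎

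For existence we need a measure of the defect in (10). Call a pair $(X,B)$ *$(\varepsilon,\rho)$-good*, where $0<\varepsilon\le\frac12$, if some $E\succeq0$ with $\operatorname{tr}E\le\rho$ makes
$$(1-\varepsilon)XX^*+E-BB^*-\varepsilon N/K$$
nonnegative on a subspace of dimension $K$. For fixed $\varepsilon$ and $\rho=o(N/K)$, this implies (10).

Call a matrix $Z$ *$\rho$-small* if $ZZ^*\preceq N^{1/2-3\mu/2}+E$ for some $E\succeq0$ with $\operatorname{tr}E\le\rho$. This holds if $\|Z\|_F^2\le\rho$. It also holds if $\|Z\|_{(r)}^2\le\rho\le rN^{1/2-3\mu/2}$. We use two rules, with $\varepsilon$ fixed.

*(A) If $(X,B)$ is $(\varepsilon,\rho)$-good and $Z,Z'$ are $\rho'$-small, then $(X+Z,B+Z')$ is $(\varepsilon/2,\,2\rho+C\rho')$-good.*

This follows from $N^{1/2-3\mu/2}=o(N/K)$ and the inequalities
$$(X+Z)(X+Z)^*\succeq(1-\tfrac\varepsilon{10})XX^*-CZZ^*,\qquad(B+Z')(B+Z')^*\preceq(1+\tfrac\varepsilon{10})BB^*+CZ'Z'^*.$$

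*(B) If $(X,B)$ is $(\varepsilon,\rho)$-good, then $(X+\Delta,B)$ is $(\varepsilon,0)$-good for some $\Delta$ with $\|\Delta\|_F^2\le2\rho$.*

On the subspace $F$ in the definition, write $X^*|_F=OW$ with $O$ an isometry and $W\succeq0$. This is possible because $D\ge K$. Replace $W$ by $W'=(W^2+2P_FEP_F)^{1/2}$. As $W'\succeq W$, we have $\|W'-W\|_F^2\le\operatorname{tr}(W'^2-W^2)\le2\rho$.

Rule (B) says that a defect coming from $B$ need not be cancelled. It can be overpowered by steering $X$ alone.

**Proposition 8.** *Fix $t>0$ and $s>\mathcal I(t)$. Reserve the last $2d$ rows of $A$, and let $\mathcal T$ be a deterministic family of at least $e^{sN}$ sets of $n$ other rows. With probability $1-o(1)$, uniformly in $\mathcal T$, some $T\in\mathcal T$ can be completed by $d$ reserved rows to a set $S$ with $\sigma(A_S)^2\ge t$.*

*Proof.* We repeatedly pass to subfamilies, keeping the name $\mathcal T$.

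*Step 1: pruning.* Choose $t'>t$ with $\mathcal I(t')<s$. For small $\delta_0>0$, a greedy selection leaves at least $e^{N(\mathcal I(t')+c)}$ sets with $|T\setminus T'|\ge\delta_0N$ for all distinct pairs.

Put $\delta=N^{-3\mu}$ and $L=1/\mu$. Independently of $A$, assign each column independently to one of the blocks $0,\dots,L$, choosing each block $l\ge1$ with probability $\delta$. Let $P_l$ project on block $l$. Each $T$ is w.h.p. regular and satisfies
$$\min_i\lambda_i\ge cK^2/N,\qquad\|U_T^*P_lU_T-\delta\|\le N^{-0.003}\quad(1\le l\le L),\tag{14}$$
$$\|P_JU_T\|\le N^{-0.004}\quad(|J|\le N^{0.6}),\qquad\|P_JU_T\|\le N^{-6\mu}\quad(|J|\le N^{1-\nu/3}).\tag{15}$$
Here (15) is Lemma 6 with $r=1$. The first part of (14) follows from the bound
$$P\big(\sigma(A_T)\le\varepsilon(\sqrt N-\sqrt{n-1})\big)\le(C\varepsilon)^{N-n+1}+e^{-cN}$$
of Rudelson and Vershynin [19]. The second part follows from the matrix Bernstein inequality [20], since by (15) the rows of $U_T$ have length at most $N^{-0.004}$. Keep only the sets with these properties.

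Next apply Lemma 6 given the rows of $T'$, with $F$ the range of $P_lU_{T'}$. With $\theta_1$, it shows that w.h.p. *all* distinct pairs satisfy
$$s_{r_0}(U_T^*P_0U_{T'})\le N^{-0.004},\qquad r_0=\lceil N^{0.11}\rceil.\tag{16}$$
Call a pair *aligned* if $\|U_T^*P_lU_{T'}\|>N^{-6\mu}$ for some $0\le l\le L$. With $\theta_2$ and Markov's inequality, w.h.p. the fraction of aligned pairs is at most $\exp(-N^{1-150\mu})$. We now condition on the blocks and on all unreserved rows.

*Step 2: targets.* Let $\Omega_T$ be as in (10) for $H=H_T$. Split it as $U_T^1\Lambda_T(U_T^1)^*+\Omega_T^{\rm hi}$, with $\Lambda_T$ diagonal. By Lemma 5, (11) and (14),
$$\|\Omega_T\|_F^2\sim\frac{tN}K,\quad\|\Omega_T\|^2\le CN^{-2\mu},\quad\|\Omega_T^{\rm hi}\|_F^2\le CN^{1/2-\nu},\quad\|\Omega_T^{\rm hi}\|^2\le CN^{-2\nu}.\tag{17}$$
Let $\mathcal E_T$ be the set of matrices $(X,Z)$, of the shape of $YU_T$ and of norm at most $N^{1/4+\nu}$, such that $(X,Z\Lambda_T)$ is $(\varepsilon,0)$-good. We claim that for small fixed $\varepsilon$ its Gaussian measure is at least $e^{-N\mathcal I(t')-o(N)}$.

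Condition on $\sigma(X)^2\ge Nt'/K$. The Chevet–Gordon inequality [21], Lemma 3 and (17) give
$$E\|X^+Z\Lambda_T\|\le E\big(\|X^+\|\,\|\Lambda_T\|_F+\|X^+\|_F\|\Lambda_T\|\big)\le\sqrt{t/t'}+o(1).$$
So with conditional probability bounded below, $\|X^+Z\Lambda_T\|^2\le\sqrt{t/t'}$ and the norm restriction holds. For $v$ in the range of $X$ we then have $|\Lambda_TZ^*v|^2\le\sqrt{t/t'}\,|X^*v|^2$ and $|X^*v|^2\ge(Nt'/K)|v|^2$. This proves the claim.

*Step 3: many approximate hits.* Let $Y$ be the first $d$ reserved rows. Write $P_0U_T=V_TC_T$ in polar form, so that $V_T$ is a flat isometry and $C_T=\sqrt{1-L\delta}+O(N^{-0.003})$. Put
$$f_T(Y)=\operatorname{dist}_\circ(YV_T,\mathcal E_T),\qquad g_T(x)=P(f_T(G)\le x),\qquad h_0=N^{1/3}.$$
For distinct $T,T'$ and $x,x'\ge0$, we claim that
$$P\big(f_T(G)\le x,\ f_{T'}(G)\le x'\big)\le e^{N^{0.997}}g_T(x)\,g_{T'}(x'+h_0).\tag{18}$$
By (16), some projection $\Pi$ of rank at most $r_0$ has $\|V_T^*V_{T'}(1-\Pi)\|\le2N^{-0.004}$. Replace $GV_{T'}$ by $GV_{T'}(1-\Pi)+G'\Pi$, with $G'$ an independent Gaussian matrix. Multiplication by $1-\Pi$ does not increase $\|\cdot\|_\circ$, and it moves each point of $\mathcal E_{T'}$ by at most $\sqrt{r_0}N^{1/4+\nu}$. Also $\|G'\Pi\|_F^2\le2dr_0$ with probability at least $\frac12$, in which case the distance to $\mathcal E_{T'}$ grows by at most $h_0$. Now (5) gives (18), since $g_T,g_{T'}\ge e^{-CN}$.

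Each $\ln g_T$ is increasing, with total increase at most $CN$. Averaging over $x$ and using Markov's inequality, we find $x_T\in[0,N^{1/2-20\nu}]$ for which both
$$g_T(x_T+h_0)\le e^{N^{0.9}}g_T(x_T),\qquad g_T(x_T+3h)\le e^{CN^{1-20\nu}}g_T(x_T).\tag{19}$$
Keeping a fraction $c/N$ of the family, we may assume that all $g_T(x_T)$ lie in one interval $[q,2q]$. By Steps 1 and 2, $q|\mathcal T|\ge e^{cN}$.

Call $T$ a *hit* if $f_T(Y)\le x_T+h$. Split the family into groups of size $\lceil1/q\rceil$. In each group, the second moment inequality with (18) and (19) gives
$$P\Big(\min_T\,(f_T(G)-x_T)\le0\Big)\ge e^{-2N^{0.997}}.$$
By Lemma 4(b) and (13), each group contains a hit with probability $1-o(1)$. So w.h.p. there are at least $cq|\mathcal T|$ hits.

By Lemma 4(a), (18) and (19), any two given sets are both hits with probability at most $q^2e^{CN^{1-20\nu}}$. Hence w.h.p. the number of aligned pairs of hits is at most $q^2|\mathcal T|^2\exp(-\frac12N^{1-150\mu})$. By Turán's theorem, we can keep at least $\exp(N^{1-\nu/5})$ hits with *no* aligned pair. So far only the block $YP_0$ has been revealed.

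*Step 4: the initial defect.* For each hit, write $YV_T=Z_T+E_T$, where $Z_T\in\mathcal E_T$ and the row lengths of $E_T$ sum to at most $N^{3/4-19\nu}$. At most $N^{1/2-19\nu}$ of these rows are longer than $N^{1/4}$. Losing a factor $2^d$, we may assume that the long rows occupy the same positions for all $T$.

Replace those rows of $Y$ by unused reserved rows. For the new $Y$, the conditional expectation of $\|YV_T-Z_T\|_F^2$ is at most $CN^{1-17\nu}$. So w.h.p. at least half of the family has $\|YV_T-Z_T\|_F^2\le N^{1-2\nu}$, and therefore
$$\|YP_0U_T-\sqrt{1-L\delta}\,Z_T\|_F^2\le N^{1-\nu}.$$

Apply (4) with $r=\lceil\sqrt N\rceil$ and $u=CN$. By (17), w.h.p. $YP_0\Omega_T^{\rm hi}$ is $CN^{1-\nu}$-small, simultaneously for all $T$ and all $2^d$ possible replacements. Define
$$X_T^l=Y(P_0+\dots+P_l)U_T^0,\qquad B_T^l=Y(P_0+\dots+P_l)\Omega_T .$$
By (A), the remaining pairs $(X_T^0,B_T^0)$ are $(\varepsilon_0,\rho_0)$-good, with $\varepsilon_0>0$ fixed and $\rho_0=CN^{1-\nu}$.

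*Step 5: corrections.* Suppose that all $(X_T^{l-1},B_T^{l-1})$ are $(\varepsilon_{l-1},\rho)$-good, with $\delta K\le\rho\le\rho_0$. Choose $\Delta_T$ by (B). The block $YP_l$ is independent of everything revealed so far.

Redefine $V_T$ and $C_T$ by the polar decomposition $P_lU_T^0=V_TC_T$, and put $\widetilde\Delta_T=\Delta_TC_T^{-1}$ and $\chi=3\rho/\delta$. By (14) and the absence of aligned pairs,
$$\|\widetilde\Delta_T\|_F^2\le\chi\le N^{1-\nu/2},\qquad\|V_T^*V_{T'}\|\le2N^{-3\mu}.$$
Translating a symmetric set by a vector of squared length at most $\chi$ reduces its Gaussian measure by a factor at most $e^{\chi/2}$. So the event $\|GV_T-\widetilde\Delta_T\|\le3\sqrt K$ has probability at least $\frac12e^{-\chi/2}$.

Split the family into groups of size $\lceil e^\chi\rceil$. In each group, apply (5) and the second moment inequality to the sum of the indicators of these events, each divided by its probability. At least one of the events occurs with probability at least $c\exp(-2N^{-3\mu}\chi)$.

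Put $r=\lceil N^{-\mu}\chi/K\rceil$, and let $f(Y)$ be the minimum over the group of
$$\|YV_T-\widetilde\Delta_T\|_{(r)}=\max_{\operatorname{rank}\Theta\le r,\ \|\Theta\|_F\le1}\langle YV_T-\widetilde\Delta_T,\Theta\rangle .$$
Lemma 4 applies with $\zeta=N^{-2\mu}$ and $w=\chi\ln^2N$. Indeed, the net has $e^{O(rK\ln N)}$ points. Each $\Theta V_T^*$ has at most $w\zeta^{-24}\le N^{1-\nu/3}$ large entries, and by (15) they form a vector of length at most $2N^{-6\mu}/\sqrt\delta\le\zeta^2$.

Since $\zeta w\le rK$, Lemma 4(b) gives $f(Y)\le C\sqrt{rK}$ with probability $1-o(1)$. For the minimising $T$, the matrix $YP_lU_T^0-\Delta_T$ is thus $C\delta rK$-small.

By (14) and (17), $\|P_l\Omega_T\|^2\le C\delta N^{-2\mu}$ and $\|P_l\Omega_T\|_F^2\le C\delta N/K$. Inequality (4) with $u=2\chi$ shows that w.h.p. $YP_l\Omega_T$ is $C\delta rK$-small for every member of the group. By (A), w.h.p. at least half of the groups contain a $T$ for which $(X_T^l,B_T^l)$ is $(\varepsilon_{l-1}/2,\rho_l)$-good, where
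$$\rho_l=C\big(N^{-\mu}\rho+\delta K\big).$$
Keep one such $T$ from each of these groups.

Each round costs a factor at most $C\exp(N^{1-\nu/2})$. After the $L$ rounds, at least $\exp(N^{1-\nu/4})$ sets remain, and $\rho_L\le C\delta K=o(N/K)$. All of them satisfy (10). ∎

*Proof of Theorem 1.* Proposition 7 and Markov's inequality give both upper bounds. For the lower bound, take $\mathcal I(t)<s<\Sigma$. Split the $e^{N\Sigma+o(N)}$ sets of $n$ unreserved rows into families of size $\lceil e^{sN}\rceil$. By Proposition 8, w.h.p. at least half of the families yield a set $S$ counted by $\mathcal N(t)$, and these sets are distinct. Let $s\downarrow\mathcal I(t)$. The statement about the maximum follows because $\mathcal I$ is continuous and strictly increasing to infinity on $[\alpha^2/4,\infty)$. ∎

*Proof of Corollary 2.* Take $m=N$ and $t<2\Sigma$ in the construction above. We show that some surviving $T$ has
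$$\|A_{T^c}U_T\|\le(1+o(1))\sqrt{M-N}.$$
The unreserved rows outside $T$ are independent of $U_T$, which has $o(N)$ columns. They satisfy this bound w.h.p. by (3) and a net, so we can add that requirement to Step 1.

The survivors are not aligned, so $\|U_T^*U_{T'}\|\le CN^{-6\mu}$. For any unit vector $y$ and any $j$ survivors, it follows that $\sum|U_T^*y|^2\le1+CjN^{-6\mu}$. Hence at most $2\ln^2N$ survivors have $|U_T^*y|\ge1/\ln N$.

Let $y$ run over a $\frac12$-net of the unit sphere in the span of the reserved rows. This excludes only $e^{O(K)}$ survivors. Since $\|A\|\le C\sqrt N$ w.h.p., the reserved rows contribute $o(\sqrt N)$ to $\|A_{T^c}U_T\|$ for all the other survivors.

For such a $T$ and any $v$, we have $|(1-U_TU_T^*)v|\le N^{-\nu}|A_Tv|$ and $|v|\le|A_Sv|/\sqrt t$. Therefore
$$|Av|\le\big(1+CN^{1/2-\nu}\big)|A_Tv|+\|A_{T^c}U_T\|\,|v|\le(1+o(1))\sqrt{(M-N)/t}\;|A_Sv| .$$
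As $\sigma(Q_S)=\min_{v\ne0}|A_Sv|/|Av|$, the first claim follows. The binary entropy at $x$ is at least $4x(1-x)\ln2$. Taking $x=1/\gamma$ gives $2\gamma\Sigma/(\gamma-1)\ge8\ln2>5$, which proves the second claim. ∎

As a check, let $\Sigma\to0$, so that almost no choice is left. Then $t_*\to\alpha^2/4$, which is the Marchenko–Pastur edge $(\sqrt m-\sqrt N)^2$. For fixed $\Sigma$ and large $\alpha$, expanding (2) gives $t_*-\alpha^2/4\sim(3\Sigma\alpha^4/2)^{1/3}$. This reflects the cubic Tracy–Widom tail matched in [9].

The square case deserves special mention. For $M=2N$ we have $t_*=4\ln2$. The best square submatrix of a random sign matrix therefore has $\sigma\to2\sqrt{\ln2}\approx1.665$, whereas a typical one has $\sigma$ of order $N^{-1/2}$. Exact singularity of a sign matrix also has probability $e^{-\Theta(N)}$, the scale on which we have worked, but it leaves no trace in the answer.

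To summarise, the rate function of [9] for almost square matrices describes the submatrices of one typical real sub-Gaussian matrix with proportional dimensions, and it fixes the conditioning of the best of them. The proof is asymptotic and searches through exponentially many candidates. We have not determined whether a square submatrix with $\sigma$ bounded below can be found in polynomial time, nor whether finite variance would suffice. Corollary 2 concerns random subspaces only, and does not settle the GTZ conjecture.
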